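# A short convergence proof for the cutting angle method with a sub-topical objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daryaei and Yaghoobi proved that, when the cutting angle method is applied to a real-valued sub-topical function over a simplex and its subproblems are solved exactly, every limit point of the iterates is a global minimizer. This note proves the same theorem from the definitions, using one elementary estimate and one chain of inequalities. The argument is a streamlined form of the classical comparison of two nearby iterates. It needs no regularity of the lower approximations and no limit function.

**AMS subject classifications (2020):** 65K05, 90C26, 90C30.

**Keywords:** Cutting angle method; Sub-topical functions; Global optimization; Convergence.

## 1 Introduction

The cutting angle method of Andramonov, Rubinov and Glover [2] searches for a global minimizer by repeatedly minimizing a maximum of min-type functions, called cuts, that lie below the objective. It is related to Kelley's cutting plane method [9] and to the Lipschitz method of Piyavskii [11] and Shubert [14]. Bagirov and Rubinov [3] studied it for increasing positively homogeneous functions on the unit simplex, and Beliakov [4] developed a version based on polyhedral distances. Convergence of general schemes of this kind is treated in [1, 10, 12].

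Sub-topical functions were investigated by Rubinov and Singer [13] and by Doagooei [8]. Daryaei and Yaghoobi [7] adapted the cutting angle method to the problem

$$\min_{x\in S_a} f(x),\qquad S_a=\Big\{x\in\mathbb{R}^n_+ : \sum_{i=1}^n \frac{x_i}{a_i}=1\Big\}, \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is sub-topical and $a_1,\dots,a_n>0$. Their main result [7, Theorem 2] says that every limit point of the iterates solves (1). Its proof starts from a support property taken from [8]. It then shows that the cuts and their maxima are equicontinuous, that the maxima are uniformly bounded, and that limit points minimize the supremum of the maxima. The last step invokes the Arzelà–Ascoli theorem.

Here the theorem is proved under the same hypotheses, without these intermediate results and without any cited result. The underlying idea is classical: an iterate can return close to an earlier one only if the earlier one was nearly optimal. It goes back to the analysis of the methods in [9, 11, 14]. The closest short argument known to me is the separation lemma of Bouttier, Cesari, Ducoffe and Gerchinovitz [5, Section 3.1] for the Piyavskii–Shubert method. The contribution of this note is to shorten that argument in the setting of (1), as explained in Remark 2.

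Section 2 proves the one estimate that is needed. Section 3 states the algorithm and proves the theorem. Section 4 shows by an example why the theorem is stated for limit points.

## 2 Preliminaries

Vectors in $\mathbb{R}^n$ are compared coordinatewise. We write $\mathbf{1}=(1,\dots,1)$, and $\mathbf{e}_1,\dots,\mathbf{e}_n$ for the standard basis. A limit point of a sequence means the limit of a subsequence.

**Definition 1.** A function $f:\mathbb{R}^n\to\mathbb{R}$ is *sub-topical* if it has the following two properties:

(i) $f(u)\le f(v)$ whenever $u\le v$;

(ii) $f(v+\lambda\mathbf{1})\le f(v)+\lambda$ for all $v\in\mathbb{R}^n$ and $\lambda\ge 0$.

For $u,v\in\mathbb{R}^n$, put

$$d(u,v)=\max_{1\le i\le n}(u_i-v_i).$$

**Lemma 1.** If $f:\mathbb{R}^n\to\mathbb{R}$ is sub-topical, then

$$f(u)-d(u,v)\le f(v)\quad\text{for all } u,v\in S_a. \tag{2}$$

*Proof.* Let $\lambda=d(u,v)$. Since $\sum_i (u_i-v_i)/a_i=0$, we have $\lambda\ge0$. Since $u\le v+\lambda\mathbf{1}$, properties (i) and (ii) give $f(u)\le f(v+\lambda\mathbf{1})\le f(v)+\lambda$. □

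**Remark 1.** Inequality (2) is known. It also follows from [7, Proposition 1 and Remark 3], which rest on [8]. The direct proof above is the usual argument that order-preserving maps commuting with the addition of constants are nonexpansive; see Crandall and Tartar [6].

## 3 Cutting angle method

To a point $x^j\in S_a$, the method attaches the vector $y^j=-x^j+f(x^j)\mathbf{1}$ and the cut

$$\varphi_{y^j}(x)=\min_{1\le i\le n}(x_i+y^j_i)=f(x^j)-d(x^j,x). \tag{3}$$

The lower approximation built from the first $k$ points is

$$h_k(x)=\max_{1\le j\le k}\varphi_{y^j}(x).$$

**Algorithm 1** (Algorithm 2 of [7]).

*Step 0.* Put $x^j=a_j\mathbf{e}_j$ for $j=1,\dots,n$, and put $k=n$.

*Step 1.* Choose any minimizer $x^{k+1}$ of $h_k$ over $S_a$.

*Step 2.* Increase $k$ by one and return to Step 1.

Step 1 can always be carried out, because $h_k$ is continuous and $S_a$ is compact. For $j\le n$ and $x\in S_a$, the minimum in (3) is attained at $i=j$, so $h_n$ agrees with the initial function used in [7].

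**Theorem 1** ([7, Theorem 2]). Let $f:\mathbb{R}^n\to\mathbb{R}$ be sub-topical, and let $\{x^k\}$ be generated by Algorithm 1. Then every limit point $x^*$ of $\{x^k\}$ is a global minimizer of $f$ over $S_a$.

*Proof.* The set $S_a$ is closed, so $x^*\in S_a$. Fix $z\in S_a$ and $\epsilon>0$. Choose $k>j\ge n$ such that $x^j$ and $x^k$ both differ from $x^*$ by at most $\epsilon$ in every coordinate. Then $d(x^*,x^j)\le\epsilon$ and $d(x^j,x^k)\le2\epsilon$, and therefore

$$
\begin{aligned}
f(x^*)-3\epsilon
&\le f(x^j)-d(x^j,x^k) &&\text{by (2) with } u=x^*,\ v=x^j,\\
&\le h_{k-1}(x^k) &&\text{by (3), since } j\le k-1,\\
&\le h_{k-1}(z) &&\text{by the choice of } x^k,\\
&\le f(z) &&\text{by (3) and (2) with } u=x^1,\dots,x^{k-1},\ v=z.
\end{aligned}
$$

As $\epsilon>0$ was arbitrary, $f(x^*)\le f(z)$. □

**Remark 2.** The argument in [5, Section 3.1] concerns cuts built from a norm. It uses three properties of the approximating function: a Lipschitz bound, a comparison with $f$ at an optimal point, and a comparison with $f$ at the earlier iterates. From these it deduces that later iterates stay away from a suboptimal one. To obtain Theorem 1 by that route, one would replace the norm by $d$, which in general is not symmetric, verify the three properties, and then pass to limit points using the continuity of $f$.

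The proof above bounds $h_{k-1}(x^k)$ from below by a single cut, whose value is explicit. It therefore needs neither the Lipschitz bound for $h_{k-1}$ nor its values at earlier iterates, and it does not presuppose an optimal point. No separate continuity argument is needed either, because the estimate that places the cuts below $f$ in the last line also passes from $x^*$ to $x^j$ in the first. The saving over this classical route is smaller than the saving over [7]: it removes steps but introduces no new principle.

**Corollary 1.** Under the hypotheses of Theorem 1, $f(x^k)\to\min_{x\in S_a}f(x)$. If Problem (1) has only one solution, then $\{x^k\}$ converges to it.

*Proof.* By compactness, every subsequence of $\{x^k\}$ has a further subsequence that converges, and by Theorem 1 its limit solves (1). This proves the second assertion. The first follows because (2) gives $|f(u)-f(v)|\le\max_i|u_i-v_i|$ on $S_a$. □

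## 4 An example

If Problem (1) has several solutions, the whole sequence may fail to converge.

**Example 1.** Take $n=2$, $a=(1,1)$ and the sub-topical function $f\equiv0$. Write $x=(t,1-t)$ and $x^j=(t_j,1-t_j)$, so that $t_1=1$ and $t_2=0$. By (3),

$$h_k(x)=-\min_{1\le j\le k}|t-t_j|.$$

Hence $t_{k+1}$ is the midpoint of a longest interval in the partition of $[0,1]$ by $t_1,\dots,t_k$. By induction on $m$, the first $2^m+1$ values $t_j$ are exactly the multiples of $2^{-m}$ in $[0,1]$. Every point of $S_a$ is thus a limit point of $\{x^k\}$, and the sequence does not converge.

## 5 Conclusion

The convergence theorem of Daryaei and Yaghoobi follows from inequality (2), applied to the cuts and to the limit point, together with a comparison of two iterates near that point. Equicontinuity, the limit of the lower approximations and the abstract convexity representation of sub-topical functions can all be omitted from its proof.
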